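\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\tS}{\tilde{\mathbf{S}}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\D}{\mathrm{D}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Sharp Wasserstein Stability of\\ Flow Models for Graph Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

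\begin{abstract}
A flow model parameterized by a graph neural network (GNN) should generate nearly the same distribution when its graph is slightly wrong. Existing guarantees amplify the graph error by a factor of exponential order $e^{m}$, where $m$ is the expansion rate of the vector field. We show that this factor is not optimal for distributions. For smooth activations and a Gaussian prior, we prove a Wasserstein bound that contains the known one as a special case and also uses the contraction rate $n$. The exponent that decides which perturbations are tolerated drops from $m$ to $mn/(m+n)$. It is halved for an $M$-Lipschitz field, and no exponential remains for flow matching with a monotone denoiser. The other factors are polynomial in the graph size, the network constants and the signal moments. Explicit GNNs attain the bound up to subexponential factors, which determines the worst-case $p$-Wasserstein change for every $p\in[1,2]$. For $p=2$, an $M$-Lipschitz field and a perturbation of strength $\eta$, it is $\min\{\eta e^{M},(\eta^{2}e^{M})^{1/3},1\}$. We also treat the Euler sampler.
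\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{low} models generate data by moving Gaussian noise along an ordinary differential equation (ODE) \cite{chen18,lipman}. When the data live on the nodes of a graph, the vector field is naturally a graph neural network (GNN), and the graph enters every step of the integration. Graphs are usually estimated from measurements, so one needs to know how an error in the graph changes the generated distribution.

Schmidt and Mateos \cite{sm} studied this question for relative perturbations of size $\varepsilon$. They bound the distance between trajectories \cite[Thm.~1]{sm} and deduce their main result \cite[Cor.~2]{sm},
\begin{equation}\label{eq:old}
W_2\le \Omega_t\,C_g'\,\big(\Gamma\varepsilon+\mathcal O(\varepsilon^2)\big),\quad
\Omega_t=\int_0^t e^{\int_s^t m_r dr}ds .
\end{equation}
Here $\Gamma$ is the GNN stability constant of \cite{gama}, $C_g'$ is a moment of the trajectories, and $m_t$ is a one-sided Lipschitz coefficient. They single out the exponential $\Omega_t$ as the dominant term. Their later work \cite{sm2,sm3} adds graph filters and noise to the dynamics and keeps the same exponential.\vspace{2pt}

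\noindent\textbf{Trajectories and distributions.} The proof of \eqref{eq:old} runs both models from the same initial point. An error committed at time $s$ is then charged for all the expansion \emph{after} $s$. There is a second way to account for it. A small displacement barely changes a smooth density, and no later map can increase total variation. The density becomes sharp only through contraction, so the error can instead be charged for the contraction \emph{before} $s$. We use the second charge for early errors and the first for late ones, and prove that the resulting exponents are optimal.\vspace{2pt}

\noindent\textbf{Innovations in context.} Gr\"onwall factors like $\Omega_t$ are standard in the Wasserstein analysis of flow matching \cite{albergo,benton}, and can be controlled for weakly log-concave targets \cite{steph}. Total variation bounds without such a factor are known when a learned flow is compared with an exact diffusion or flow matching path \cite{hhl,fdm}. We borrow the error identity behind those results. In our problem both flows are arbitrary networks, so the score of the reference density must itself be estimated. Its evolution along an ODE was used in \cite{lu}. Treating one part of a perturbation by integration by parts and another by forward propagation recalls Ruelle's linear response theory \cite{ruelle}, where the split is between directions rather than times.

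Write $\eta\le\Gamma\varepsilon+\mathcal O(\varepsilon^2)$ for the strength of the perturbation, and let $m$ and $n$ bound the rates of expansion and contraction. Our main contribution is to show that the worst-case $p$-Wasserstein change, $1\le p\le2$, is governed by
\begin{equation}\label{eq:omega}
\omega_p(\eta):=\min\Big\{\eta e^{m},\ (\eta e^{\mu})^{\frac{m+n}{pm+n}},\ 1\Big\},\quad
\mu:=\frac{mn}{m+n}.
\end{equation}
The bound \eqref{eq:old} corresponds to the first entry. Specifically: (i) we prove a nonasymptotic bound that recovers \eqref{eq:old} and yields $\omega_p$ up to a polynomial prefactor; (ii) we construct GNN flows that attain $\omega_p$ up to a factor $e^{o(m)}$; and (iii) we extend the method to the Euler sampler and give an architecture whose bound has no exponential. The construction in (ii) is inspired by analog codes built from chaotic maps \cite{wornell}.\vspace{2pt}

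\noindent\textbf{Paper outline.} Section~\ref{sec:pre} fixes the model. Section~\ref{sec:flow} states the upper and lower bounds, Section~\ref{sec:disc} treats discrete sampling, and Section~\ref{sec:train} draws consequences for training. Section~\ref{sec:conc} lists the limitations. Proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm of a vector or feature array. For linear maps, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius norms. For a random vector, $\|\x\|_{L^q}:=(\E\|\x\|^q)^{1/q}$. The Jacobian in the state is $\D$, the $p$-Wasserstein distance is $W_p$, and $\TV(\pi,\pi'):=\frac12|\pi-\pi'|(\R^N)$.

\subsection{Graph Signal Processing}

An undirected graph with $N$ nodes and real weights is represented by a symmetric graph shift operator (GSO) $\bS\in\R^{N\times N}$. A GNN maps $\bX_0\in\R^{N\times F_0}$ to $u(\bX_0;\bS):=\bX_L\in\R^N$ through
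\[
\bX_\ell=\sigma_\ell\big(\cH_\ell(\bS)\bX_{\ell-1}\big),\quad
\cH_\ell(\bS)\bX:=\sum_{j=0}^{P-1}\bS^j\bX\boldsymbol\Theta_{\ell j},
\]
with $\boldsymbol\Theta_{\ell j}\in\R^{F_{\ell-1}\times F_\ell}$ and $F_L=1$. The activations act entrywise and may differ between layers and features. Each is of class $C^2$ and satisfies
\begin{equation}\label{eq:act}
\sigma(0)=0,\qquad|\sigma'|\le1,\qquad|\sigma''|\le\kappa .
\end{equation}
This covers the normalized SiLU used in \cite{sm}, $\tanh$, and the identity. Linear readouts and skip connections are therefore allowed.

\subsection{Stability of Graph Neural Networks}

In the relative perturbation model \cite{gama,sm}, the perturbed GSO satisfies, after a relabeling of its nodes,
\begin{equation}\label{eq:rel}
\tS=\bS+\tfrac12(\mathbf E\bS+\bS\mathbf E),\quad \mathbf E=\mathbf E^\top,\quad\|\mathbf E\|_2\le\varepsilon .
\end{equation}
We use this labeling throughout. Let $B_\ell>0$ bound $\|\cH_\ell(\bS)\|_2$ and $\|\cH_\ell(\tS)\|_2$, and let $\eta_\ell:=\|\cH_\ell(\tS)-\cH_\ell(\bS)\|_2$. Put $\bar M_\ell:=B_1\cdots B_\ell$, $\bar M:=\bar M_L$, and
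\begin{equation}\label{eq:eta}
\eta:=\bar M\sum_{\ell=1}^L\frac{\eta_\ell}{B_\ell},\qquad
\nu:=\kappa\sum_{\ell=1}^L\bar M_\ell .
\end{equation}
Since $\|\tS-\bS\|_2\le\varepsilon\|\bS\|_2$, we always have
\[
\eta_\ell\le\sum_j\|\boldsymbol\Theta_{\ell j}\|_2\|\bS\|_2^j\big((1+\varepsilon)^j-1\big).
\]

To compare with \eqref{eq:old}, take $F_0=1$, hidden width $F$, and scalar filters that are bounded by $B$ and integral Lipschitz with constant $C$. By \cite[Thm.~2]{gama}, each filter changes in operator norm by at most $C(1+\delta\sqrt N)\varepsilon+\mathcal O(\varepsilon^2)$, where $\delta\le8$ is the eigenvector misalignment. A filter bank has norm at most $\sqrt{F_{\ell-1}F_\ell}$ times that of its largest filter. With $B_\ell=B\sqrt{F_{\ell-1}F_\ell}$ we get
\begin{equation}\label{eq:gamma}
\eta\le\Gamma\varepsilon+\mathcal O(\varepsilon^2),\quad
\Gamma=C(1+\delta\sqrt N)L(BF)^{L-1},
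\end{equation}
which is the constant in \eqref{eq:old}. Our results are stated in terms of $\eta$, so any better filter estimate can be substituted.

\subsection{Continuous Normalizing Flows}

Time enters through the conditioning map
\[
g(\x,t)=\x\,\mathbf a(t)^\top+\one\,\mathbf{emb}(t)^\top,\qquad\|\mathbf a(t)\|\le1,
\]
which includes concatenation and addition of a time embedding. The filter coefficients may also depend on $t$, in which case $B_\ell$ and $\eta_\ell$ are taken uniformly in $t$. All time dependence is continuous apart from finitely many jumps.

The nominal and perturbed vector fields are
\[
u_t(\x):=u(g(\x,t);\bS),\qquad \tilde u_t(\x):=u(g(\x,t);\tS).
\]
Let $\Phi_{s,t}$ and $\tilde\Phi_{s,t}$ be their flow maps from time $s$ to time $t$. For $\x_0\sim\mathcal N(\mathbf 0,\bI)$, write $\x_t:=\Phi_{0,t}(\x_0)\sim\pi_t$ and $\tilde\x_t:=\tilde\Phi_{0,t}(\x_0)\sim\tilde\pi_t$.

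Let $m_t\in\R$ and $n_t\ge0$ be integrable functions such that both fields $f\in\{u_t,\tilde u_t\}$ satisfy, for all $\x\ne\y$,
\begin{equation}\label{eq:rates}
-n_t\le\frac{\langle f(\x)-f(\y),\x-\y\rangle}{\|\x-\y\|^2}\le m_t .
\end{equation}
The upper inequality is the one-sided Lipschitz condition of \cite{sm,sm3}. The lower one does not restrict the model: for $M$-Lipschitz fields we may take $m_t=n_t=M$, and $M=\bar M$ is always valid.

\subsection{Objective and Scope}

We seek the worst-case size of $W_p(\tilde\pi_t,\pi_t)$, with no assumption on the data or on the quality of training. For a permutation matrix $\bP$, let $\tilde\pi_t^{\bP}$ be the law of $\bP^\top\tilde\x_t$. The flow is permutation equivariant \cite[Prop.~1]{sm} and the prior is permutation invariant. The quantity bounded in \eqref{eq:old} is therefore $\min_{\bP}W_2(\tilde\pi_t^{\bP},\pi_t)$. Our upper bounds hold at $\bP=\bI$ and our lower bounds hold for every $\bP$, so both apply to this minimum.

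\section{Graph Flow Models}\label{sec:flow}

\subsection{Stability of the Vector Field}

To follow densities we need to know that a graph perturbation changes the Jacobian of the field only slightly.

\begin{proposition}[Stability of the field and its Jacobian]\label{prop:field}
Let $\Delta_t:=\tilde u_t-u_t$. For all $t$, $\x$, $\bv$ and $f\in\{u_t,\tilde u_t\}$,
\begin{align}
\|\Delta_t(\x)\|&\le\eta\|g(\x,t)\|,\label{eq:d0}\\
\|\D\Delta_t(\x)\|_F&\le\eta\big(\sqrt N+\nu\|g(\x,t)\|\big),\label{eq:d1}\\
\|\partial_{\bv}\D f(\x)\|_F&\le\nu\bar M\|\bv\|.\label{eq:d2}
\end{align}
\end{proposition}
\noindent\textit{Proof.} See Appendix~\ref{app:field}.

\subsection{Stability of the Continuous Flow}

Our bounds involve the signal moments
\[
G_q:=\sup_{s\in[0,1]}\|g(\x_s,s)\|_{L^q},\quad
R:=\sup_{0\le s\le t\le1}\|\tilde\Phi_{s,t}(\x_s)\|_{L^4}.
\]
The vector $\tilde\Phi_{s,t}(\x_s)$ is the sample obtained by switching graphs at time $s$. The constant $C_g'$ in \eqref{eq:old} takes the supremum inside the expectation, so $G_2\le C_g'$. Define also
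\[
\Xi:=N+\sqrt N\,G_4\,(2+\nu+\nu\bar M).
\]

\begin{theorem}[Wasserstein stability of the flow model]\label{thm:main}
For all $0\le\tau\le t\le1$ and $p\in[1,2]$,
\begin{align}
W_p(\tilde\pi_t,\pi_t)&\le G_2\,\Omega^+_{\tau,t}\,\eta+2R\big(\Xi\,\Omega^-_\tau\,\eta\big)^{1/p},\label{eq:main}\\
\TV(\tilde\pi_t,\pi_t)&\le\tfrac12\,\Xi\,\Omega^-_t\,\eta,\label{eq:tv}
\end{align}
where
\[
\Omega^+_{\tau,t}:=\int_\tau^t e^{\int_s^t m_r dr}ds,\qquad
\Omega^-_\tau:=\int_0^\tau e^{\int_0^s n_r dr}ds .
\]
Moreover, for $q>p$ and $R_q:=\max\{\|\x_t\|_{L^q},\|\tilde\x_t\|_{L^q}\}$,
\begin{equation}\label{eq:mainq}
W_p(\tilde\pi_t,\pi_t)\le G_2\,\Omega^+_{\tau,t}\,\eta+2R_q\big(\Xi\,\Omega^-_\tau\,\eta\big)^{\frac1p-\frac1q}.
\end{equation}
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{app:main}.

At $\tau=0$ the second term vanishes, and \eqref{eq:main} with \eqref{eq:gamma} gives \eqref{eq:old}. At $\tau=t$ the expansion rate disappears. Version \eqref{eq:mainq} avoids the switched samples and uses the two generated laws instead. Balancing the terms gives our main bound.

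\begin{corollary}[Modulus of stability]\label{cor:mod}
If \eqref{eq:rates} holds with constants $m>0$ and $n\ge0$, then for $p\in[1,2]$,
\[
W_p(\tilde\pi_1,\pi_1)\le\big(G_2+2R\,\Xi^{1/p}\big)\,\omega_p(\eta).
\]
\end{corollary}
\noindent\textit{Proof.} See Appendix~\ref{app:mod}.

For $M$-Lipschitz fields, $\omega_1(\eta)=\min\{\eta e^{M/2},1\}$ and
\[
\omega_2(\eta)=
\begin{cases}
\eta e^{M}, & \eta\le e^{-2M},\\
(\eta^2e^{M})^{1/3}, & e^{-2M}\le\eta\le e^{-M/2},\\
1, & \eta\ge e^{-M/2}.
\end{cases}
\]
For example, at $\eta=e^{-M}$ the bound \eqref{eq:old} has no exponential decay, whereas $\omega_2=e^{-M/3}$.

The prefactor is polynomial in $N$, $\bar M$, $\nu$ and the signal moments. The moments can often be bounded in advance. Suppose both fields satisfy
\begin{equation}\label{eq:U}
\langle f(\x),\x\rangle\le U\|\x\|\quad\text{for all }\x\text{ and }t.
\end{equation}
Then the norm of any trajectory, switched or not, grows at rate at most $U$. Since $\|\x_0\|_{L^4}=(N^2+2N)^{1/4}\le2\sqrt N$,
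\[
R\le2\sqrt N+U,\qquad G_4\le R+\sqrt N\sup_t\|\mathbf{emb}(t)\|.
\]
If the last hidden layer uses $\tanh$, then \eqref{eq:U} holds with $U=B_L\sqrt{NF_{L-1}}$.

\subsection{Optimality of the Bounds}

Each of the three regimes of $\omega_p$ is attained.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Fix $p\in[1,2]$, $\rho>0$ and $c>0$, and let $n=\rho m$. For every sufficiently large $m$ there are GSOs satisfying \eqref{eq:rel} and a two-layer model with time-independent filters such that:
\begin{enumerate}
\item[(i)] both fields satisfy \eqref{eq:rates} with constants $m,n$, and are $\max\{m,n\}$-Lipschitz;
\item[(ii)] $\eta\le e^{-cm}$, and $N$, $\bar M$, $\nu$, $G_4$ and $R$ are bounded by a fixed polynomial in $m$;
\item[(iii)] for every permutation $\bP$,
\[
W_p(\tilde\pi_1^{\bP},\pi_1)\ge e^{-\mathcal O(m/\log m)}\,\omega_p(e^{-cm}).
\]
\end{enumerate}
The implied constant depends only on $p$, $\rho$ and $c$.
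\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{app:lower}.

Thus, among models with polynomially bounded constants, the exponential order of \eqref{eq:old} is sharp exactly when $\eta\le e^{-2m}$. Theorem~\ref{thm:lower} uses a specially designed graph. The threshold $e^{-\mu}$ already appears for a small $\tanh$ network on the normalized adjacency matrix of any regular graph.

\begin{proposition}[Explicit examples]\label{prop:ex}
Let $0<\varepsilon\le1$ and $\tS=(1+\varepsilon)\bS$. There are models with at most three hidden $\tanh$ features and a linear readout for which the following hold for every $\bP$.
\begin{enumerate}
\item[(i)] If $\bS\one=\one$, $\|\bS\|_2=1$ and $m,n\ge1$, then the model has rates $m,n$, strength $\eta\le2(m+n)\varepsilon$, and
\[
W_1(\tilde\pi_1^{\bP},\pi_1)\ge\tfrac1{15}\sqrt N\min\{1,\varepsilon e^{\mu}\}.
\]
\item[(ii)] If $\bS=\one\one^\top/N$, $\varepsilon\ge10e^{-m}$ and $N\ge16/\varepsilon^2$, then the model has rates $m$ and $n=0$, strength $\eta\le2m\varepsilon$, and $W_1(\tilde\pi_1^{\bP},\pi_1)\ge\sqrt N/6$.
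\end{enumerate}
\end{proposition}
\noindent\textit{Proof.} See Appendix~\ref{app:ex}.

Part (i) shows that Corollary~\ref{cor:mod} is sharp up to polynomial factors when $p=1$. Part (ii), at $\varepsilon=10e^{-m}$, shows that its prefactor must grow faster than the signal scale $\sqrt N$.

\section{Discrete Graph Signal Samplers}\label{sec:disc}

The same gain is available for the Euler sampler. Let $h=1/K$, $T_i(\x):=\x+hu_{ih}(\x)$ and $\tilde T_i(\x):=\x+h\tilde u_{ih}(\x)$. Write $\pi_{[i]}$ and $\tilde\pi_{[i]}$ for the laws after $i$ steps. In this section $G_q$ and $\Xi$ are computed along the nominal iterates, and $R_q$ from the two final iterates.

\begin{theorem}[Stability of the Euler sampler]\label{thm:euler}
Assume that $n_t\le n$ with $hn<1$, and that each $\tilde T_i$ is $\alpha$-Lipschitz. Put $\beta:=(1-hn)^{-1}$. For $0\le j\le K$, $p\in[1,2]$ and $q>p$,
\begin{align*}
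W_p(\tilde\pi_{[K]},\pi_{[K]})\le{}&G_2\,\eta\,h\sum_{i=j}^{K-1}\alpha^{K-1-i}\\
&+2R_q\Big(\Xi\,\eta\,h\sum_{i=0}^{j-1}\beta^{i+2}\Big)^{\frac1p-\frac1q}.
\end{align*}
\end{theorem}
\noindent\textit{Proof.} See Appendix~\ref{app:euler}.

For $M$-Lipschitz fields with $hM<1$ and even $K$, take $\alpha=1+hM$, $n=M$ and $j=K/2$. Each sum, multiplied by $h$, is then at most $(1-hM)^{-K/2-1}$, which tends to $e^{M/2}$. The growth factor in \cite[Cor.~3]{sm} tends to $(e^M-1)/M$.

\section{Implications for Training Regularization}\label{sec:train}

The regularizer of \cite{sm} penalizes the Lipschitz constant, and so limits expansion and contraction together. Since $\mu\le\min\{m,n\}$, limiting either one controls the exponent. This matters because separating the modes of a distribution requires expansion.

Flow matching requires little contraction. Consider the path $\mathcal N(t\mathbf z,s_t^2\bI)$ of \cite{lipman}, where $\mathbf z$ is a data point, $s_t=1-(1-s_1)t$ and $0<s_1<1$. Its target field is
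\begin{equation}\label{eq:fm}
u_t(\x)=\frac{d_t(\x)-(1-s_1)\x}{s_t},
\end{equation}
with denoiser $d_t(\x)=\E[\mathbf z\mid\x]$. It is well known that $\D d_t=t\,s_t^{-2}\operatorname{Cov}(\mathbf z\mid\x)\succeq0$; see, e.g., \cite{benton}. The target denoiser is thus monotone, meaning $\langle d_t(\x)-d_t(\y),\x-\y\rangle\ge0$. A learned model with this property has no exponential in its bound, whatever its training error.

\begin{corollary}[Monotone denoisers]\label{cor:mono}
Suppose both fields have the form \eqref{eq:fm} with monotone denoisers. With $\lambda:=\log(1/s_1)/(1-s_1)$,
\[
\TV(\tilde\pi_1,\pi_1)\le\tfrac12\Xi\lambda\eta,\qquad
W_p(\tilde\pi_1,\pi_1)\le2R(\Xi\lambda\eta)^{1/p}.
\]
\end{corollary}
\noindent\textit{Proof.} See Appendix~\ref{app:mod}.

Monotonicity can be built into the architecture by tying weights:
\[
d_t(\x;\bS)=\cH(\bS)^*\tanh\big(\cH(\bS)\x+\one\,\mathbf{emb}(t)^\top\big).
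\]
The adjoint $\cH(\bS)^*$ is again a filter bank. The Jacobian is $\cH^*\boldsymbol\Sigma\cH$ with $\boldsymbol\Sigma$ diagonal and nonnegative, for every graph and all weights. The field \eqref{eq:fm} is then a two-layer GNN with one identity feature. With $F$ $\tanh$ features and $\|\cH\|_2\le B$ on both graphs, it satisfies \eqref{eq:U} with $U=B\sqrt{NF}/s_1$. All constants in Corollary~\ref{cor:mono} are therefore polynomial in $N$, $F$, $B$, $1/s_1$ and the size of the embedding.

\section{Conclusion}\label{sec:conc}

We determined the exponential order of the worst-case Wasserstein change of a smooth graph flow model with controlled moments. The tolerated perturbations are governed by $mn/(m+n)$, so exponential instability requires both contraction and expansion.

The improvement uses assumptions that \eqref{eq:old} does not need: a Gaussian prior, affine time conditioning and $C^2$ activations. The experiments of \cite{sm} meet all three, but ReLU networks are not covered. The gain is specific to distributions, since the exponent $m$ is attained by individual trajectories (Appendix~\ref{app:ex}). We have not optimized the polynomial prefactor, treated Heun's method, or tested the tied architecture on data.

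\appendices

\section{Stability of the Vector Field}\label{app:field}

\begin{proof}[Proof of Proposition~\ref{prop:field}]
Fix $\x$ and $t$. Write $g=g(\x,t)$ and $\bY_\ell=\cH_\ell(\bS)\bX_{\ell-1}$, and use tildes for the perturbed graph. By \eqref{eq:act}, $\|\bX_\ell\|\le\bar M_\ell\|g\|$, where $\bar M_0:=1$. Also $\|\tilde\bX_\ell-\bX_\ell\|\le\|\tilde\bY_\ell-\bY_\ell\|$ and
\[
\|\tilde\bY_\ell-\bY_\ell\|\le B_\ell\|\tilde\bX_{\ell-1}-\bX_{\ell-1}\|+\eta_\ell\bar M_{\ell-1}\|g\|.
\]
By induction,
\begin{equation}\label{eq:pre}
\|\tilde\bY_\ell-\bY_\ell\|\le\bar M_\ell\|g\|\sum_{k\le\ell}\frac{\eta_k}{B_k}\le\frac{\bar M_\ell}{\bar M}\,\eta\|g\|.
\end{equation}
The case $\ell=L$ gives \eqref{eq:d0}.

The chain rule gives $\D u_t=\boldsymbol\Sigma_L\cH_L\cdots\boldsymbol\Sigma_1\cH_1\D g$. Here $\boldsymbol\Sigma_\ell$ is diagonal with entries $\sigma_\ell'(\bY_\ell)$, and $\|\boldsymbol\Sigma_\ell\|_2,\|\D g\|_2\le1$. Change the $2L$ graph-dependent factors one at a time. Changing $\cH_\ell$ contributes an $N\times N$ matrix of operator norm at most $\bar M\eta_\ell/B_\ell$. These terms have total Frobenius norm at most $\sqrt N\eta$. Changing $\boldsymbol\Sigma_\ell$ contributes Frobenius norm at most
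\[
\bar M\|\tilde{\boldsymbol\Sigma}_\ell-\boldsymbol\Sigma_\ell\|_F\le\bar M\kappa\|\tilde\bY_\ell-\bY_\ell\|\le\kappa\bar M_\ell\eta\|g\|,
\]
by \eqref{eq:pre}. Summing proves \eqref{eq:d1}.

Finally, $\|\partial_{\bv}\boldsymbol\Sigma_\ell\|_F\le\kappa\|\partial_{\bv}\bY_\ell\|\le\kappa\bar M_\ell\|\bv\|$ on either graph. The product rule gives \eqref{eq:d2}.
\end{proof}

\section{Wasserstein Stability of the Flow Model}\label{app:main}

We use the following inequality \cite[Thm.~6.15]{villani}, valid for probability measures on $\R^N$ and $p\ge1$:
\begin{equation}\label{eq:vil}
W_p^p(\pi,\pi')\le2^{p-1}\int\|\y\|^p\,d|\pi-\pi'|(\y).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both fields are $C^2$ in the state, with bounded first and second derivatives. Their flow maps are therefore diffeomorphisms of at most linear growth, and all moments below are finite. Time derivatives are taken away from the finitely many jumps.

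Fix $t$ and put $\y_s:=\tilde\Phi_{s,t}(\x_s)$, so that $\y_0=\tilde\x_t$ and $\y_t=\x_t$. Let $\gamma$ be the law of $\y_\tau$.

\emph{Step 1: late errors.} For $s\ge\tau$ let $\mathbf e_s:=\tilde\Phi_{\tau,s}(\x_\tau)-\x_s$. Adding and subtracting $\tilde u_s(\x_s)$, and using \eqref{eq:rates} and \eqref{eq:d0},
\[
\tfrac12\tfrac{d}{ds}\|\mathbf e_s\|^2\le m_s\|\mathbf e_s\|^2+\eta\|g(\x_s,s)\|\,\|\mathbf e_s\|.
\]
Since $\mathbf e_\tau=\mathbf 0$, Gr\"onwall's inequality gives
\[
\|\mathbf e_t\|\le\eta\int_\tau^te^{\int_s^tm_rdr}\|g(\x_s,s)\|\,ds.
\]
By Minkowski's inequality,
\begin{equation}\label{eq:late}
W_p(\gamma,\pi_t)\le\|\y_\tau-\x_t\|_{L^2}\le G_2\,\Omega^+_{\tau,t}\,\eta .
\end{equation}

\emph{Step 2: the nominal score.} Put $A_s:=\exp(\int_0^sn_rdr)$. By \eqref{eq:rates}, the difference $\mathbf e_r$ of any two nominal trajectories satisfies $\frac{d}{dr}\|\mathbf e_r\|^2\ge-2n_r\|\mathbf e_r\|^2$. Hence the backward map $\Phi_{s,r}$ is $A_s$-Lipschitz for $0\le r\le s$. Denote the density of $\pi_s$ by the same symbol. Liouville's formula reads
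\[
\log\pi_s(\x)=\log\pi_0(\Phi_{s,0}(\x))-\int_0^s(\dv u_r)(\Phi_{s,r}(\x))\,dr .
\]
The trace of an $N\times N$ matrix is at most $\sqrt N$ times its Frobenius norm in absolute value. So \eqref{eq:d2} gives $\|\nabla\dv u_r\|\le Q:=\sqrt N\nu\bar M$. Thus $\pi_s$ is positive and $C^1$, and the chain rule yields
\[
\|\nabla\log\pi_s(\x_s)\|\le A_s(\|\x_0\|+Q).
\]
Define the random variable
\[
\chi_s:=\big(\dv\Delta_s+\langle\Delta_s,\nabla\log\pi_s\rangle\big)(\x_s).
\]
By \eqref{eq:d0}, \eqref{eq:d1} and $A_s\ge1$,
\begin{equation}\label{eq:chi}
|\chi_s|\le\eta A_s\Big[N+\|g(\x_s,s)\|\big(\sqrt N\nu+\|\x_0\|+Q\big)\Big].
\end{equation}
By H\"older's inequality and $\|\x_0\|_{L^4}\le2\sqrt N$, the bracket has $L^2$ norm at most $\Xi$. Therefore $\|\chi_s\|_{L^2}\le\eta A_s\Xi$.

\emph{Step 3: early errors.} This step is a weighted form of the error identity in \cite{hhl,fdm}. For $\psi\in C_c^\infty(\R^N)$ put $\psi_s:=\psi\circ\tilde\Phi_{s,t}$. These functions are $C^1$, are supported in a common compact set, and satisfy $\partial_s\psi_s+\langle\tilde u_s,\nabla\psi_s\rangle=0$. Since $\psi(\y_s)=\psi_s(\x_s)$, integration by parts gives
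\[
\frac{d}{ds}\E\psi(\y_s)=-\int\langle\nabla\psi_s,\Delta_s\rangle\pi_s\,d\x=\E[\psi(\y_s)\chi_s].
\]
Integrate over $[0,\tau]$. Finite signed measures are determined by such test functions, so for every Borel set $V$,
\[
(\gamma-\tilde\pi_t)(V)=\int_0^\tau\E[1_V(\y_s)\chi_s]\,ds.
\]
Consequently, for every measurable $\phi\ge0$,
\begin{equation}\label{eq:early}
\int\phi\,d|\gamma-\tilde\pi_t|\le\int_0^\tau\E[\phi(\y_s)|\chi_s|]\,ds .
\end{equation}

\emph{Step 4: conclusion.} Take $\phi=\|\cdot\|^p$. As $2p\le4$, Cauchy--Schwarz bounds the right side of \eqref{eq:early} by $R^p\,\Xi\,\Omega_\tau^-\eta$. Then \eqref{eq:vil}, \eqref{eq:late} and the triangle inequality prove \eqref{eq:main}.

Taking $\phi=1$ gives $\TV(\gamma,\tilde\pi_t)\le\frac12\Xi\,\Omega_\tau^-\eta$. At $\tau=t$ this is \eqref{eq:tv}.

For \eqref{eq:mainq}, enlarge the probability space and choose $\y'\sim\tilde\pi_t$ with $\Pr(\y'\ne\y_\tau)=\TV(\gamma,\tilde\pi_t)$. Then
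\[
\|\y'-\x_t\|\le\|\y_\tau-\x_t\|+(\|\y'\|+\|\x_t\|)\,1_{\{\y'\ne\y_\tau\}}.
\]
Take $L^p$ norms, and apply \eqref{eq:late} and H\"older's inequality.
\end{proof}

\section{Choice of the Splitting Time}\label{app:mod}

\begin{proof}[Proof of Corollary~\ref{cor:mod}]
Taking $\tau=0$ gives $W_p\le G_2\eta e^m$, and always $W_p\le2R$. It remains to treat the middle entry of \eqref{eq:omega} when $0<\eta\le e^{-\mu}$. Put
\begin{equation}\label{eq:taup}
\tau_p:=\frac{pm+(p-1)\log\eta}{pm+n}.
\end{equation}
Since $\log\eta\le-\mu$, we have $\tau_p\le\tau_*:=m/(m+n)$. Direct substitution gives
\begin{equation}\label{eq:bal}
\eta e^{m(1-\tau_p)}=(\eta e^{n\tau_p})^{1/p}=(\eta e^\mu)^{\frac{m+n}{pm+n}}.
\end{equation}
If $\tau_p<0$, this value exceeds $\eta e^m$ and there is nothing to prove. Otherwise apply \eqref{eq:main} at $\tau_p$, using $\Omega^+_{\tau,1}\le e^{m(1-\tau)}$ and $\Omega^-_\tau\le e^{n\tau}$.
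\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mono}]
We may take $n_t=(1-s_1)/s_t=-\dot s_t/s_t$. Then $\Omega_1^-=\int_0^1dt/s_t=\lambda$. Apply Theorem~\ref{thm:main} with $\tau=t=1$.
\end{proof}

\section{Matching Lower Bound}\label{app:lower}

The flow below contracts one coordinate, lets the graph error shift it, and then folds that coordinate into a long thin tube inside a region of polynomial size. To undo the shift, a transport plan must either move mass along the whole tube or jump between its folds.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Throughout, $m$ is sufficiently large.

\emph{Step 1: parameters.} Set $\eta:=\min\{e^{-cm},e^{-\mu}\}$, so that $\omega_p(\eta)=\omega_p(e^{-cm})$. With $\tau_p$ from \eqref{eq:taup}, put
\begin{gather*}
\tau:=\max\{0,\tau_p-1/\log m\},\qquad r:=\min\{m,n\},\\
\varepsilon:=\eta/m^7,\qquad\vartheta:=\varepsilon e^{n\tau}.
\end{gather*}
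Since $n\tau\le n\tau_*=\mu$, we have $\vartheta\le1$. The number
\[
H:=m(1-\tau)-n\tau=(m+n)(\tau_*-\tau)
\]
lies in $[m/\log m,\,m]$. Define
\[
J:=\Big\lfloor\frac{H-\log(2m^3)-2}{\log m+2m/r}\Big\rfloor,\qquad\Lambda:=(m/\pi)^J .
\]
Then $1\le J=\mathcal O(m/\log m)$ and $\log\Lambda=H-\mathcal O(m/\log m)$.

\emph{Step 2: the graph.} Let $N=2J+4$, and let $\mathbf e_i$ be the canonical basis vectors. For $0\le k\le J$ put
\[
\bw_k:=\mathbf e_{2k+1}+\mathbf e_{2k+2}+\mathbf e_{2k+3}-\mathbf e_{2k+4},\quad\bv_k:=\bw_k/2 .
\]
The $\bv_k$ are orthonormal and $\langle\one,\bv_k\rangle=1$. Also $\langle|\bw_k|,\bv_{k+1}\rangle=1$ for $k<J$, where $|\cdot|$ acts entrywise.

The projection of $\one$ onto their orthogonal complement has squared norm $J+3$, which is the dimension of that complement. We can therefore complete them to an orthonormal basis $\bv_0,\dots,\bv_{N-1}$ with $\langle\one,\bv_k\rangle=1$ for every $k$. With $\Pi_k:=\bv_k\bv_k^\top$, let
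\[
\bS:=\sum_{k=0}^{N-1}(k+1)\Pi_k,\qquad\tS:=\bS+\varepsilon\Pi_0 .
\]
This is \eqref{eq:rel} with $\mathbf E=\varepsilon\Pi_0$. Interpolation at $1,1+\varepsilon,2,\dots,N$ gives polynomials $q_k$ with $q_k(\bS)=q_k(\tS)=\Pi_k$. So each $\Pi_k$ is a filter that the perturbation leaves unchanged.

\emph{Step 3: the flow.} Write $\xi_k:=\langle\bv_k,\x_0\rangle$; these are independent standard Gaussians. Put $z_k(\x):=\langle\bv_k,\x\rangle/(2m^2)$, so that $\Pi_k\x=m^2z_k\bw_k$ for $k\le J$. Run the following phases in order.
\begin{enumerate}
\item[(a)] Apply the field $-n\Pi_0\x$ for time $\tau$.
\item[(b)] Apply $m(\bS-\bI)q_0(\bS)\one$ for time $1/m$. This field is zero on the nominal graph and equals $m\varepsilon\bv_0$ on the perturbed one.
\item[(c)] Apply $m\Pi_0\x$ for time $(n\tau+\log(2m^3))/m$.
\item[(d)] For $k=0,\dots,J-1$, first apply $rm^2\,\Pi_{k+1}\sigma(\Pi_k\x/m^2)$ for time $2/r$, where $\sigma=1-\cos$. This field equals $rm^2(1-\cos z_k)\bv_{k+1}$, so it adds $1-\cos z_k$ to $z_{k+1}$. Then apply $m\Pi_{k+1}\x$ for time $(\log m)/m$.
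\item[(e)] Apply $m\sum_k\langle\mathbf d,\bv_k\rangle\Pi_k\one=m\mathbf d$ for time $1/m$, where $\mathbf d:=3b\,(1,2,\dots,N)^\top$ and $b:=6m^3\sqrt N$.
\end{enumerate}
By the choice of $J$ the total time is at most $1$. The field is zero afterwards. In each phase the Jacobian is $-n\Pi_0$, or $m\Pi_k$, or has norm at most $r$. This proves (i).

To realize the field as a two-layer GNN, assign one input feature and one hidden feature to each of the $2J+4$ phases. The map $g$ places $\x$ or $\one$ in the feature of the current phase, and zero in the others. The first filter bank is diagonal, with filters $\Pi_k$, $\Pi_k/m^2$, $(\bS-\bI)q_0(\bS)$ or $\bI$. The hidden activations are $1-\cos$ or the identity, and the remaining factors form a linear readout. Inactive features contribute zero.

As $N\le m$, each readout filter has norm at most $18m^6$. We may thus take $B_1=1$, $B_2=m^7$ and $\kappa=1$. Since $\eta_1=\varepsilon$ and $\eta_2=0$, the strength \eqref{eq:eta} equals $\eta$. Before phase (e), every trajectory, switched or not, satisfies $|\langle\bv_k,\x\rangle|\le2m^3(|\xi_k|+2)$ for all $k$. Hence
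\begin{equation}\label{eq:size}
\|\x\|\le2m^3(\|\x_0\|+2\sqrt N).
\end{equation}
Phase (e) adds at most $\|\mathbf d\|\le18m^5$. This proves (ii).

By \eqref{eq:size}, the means of $\pi_1$ and $\tilde\pi_1$ lie within $b$ of $\mathbf d$. For $\bP\ne\bI$ we have $\|\bP^\top\mathbf d-\mathbf d\|\ge3b$, so $W_p(\tilde\pi_1^{\bP},\pi_1)\ge b\ge1$. It remains to treat $\bP=\bI$, for which we can omit the common translation (e).

Let $\Psi$ be the nominal flow map of phases (a)--(d). The perturbed map is $\x_0\mapsto\Psi(\x_0+\vartheta\bv_0)$. At the point $\Psi(\x_0)$,
\begin{equation}\label{eq:chain}
z_0=m\xi_0,\quad z_{k+1}=m(1-\cos z_k)+\frac{\xi_{k+1}}{2m}\quad(k<J).
\end{equation}
Each output law therefore gives mass at most $2Je^{-2m^2}$ to the complement of
\[
\mathcal X:=\{\x:\ |z_{k+1}-m(1-\cos z_k)|\le1\text{ for all }k<J\}.
\]

\emph{Step 4: a function that varies slowly on $\mathcal X$.} Let $\clip$ denote projection onto $[-1,1]$. Define functions on $\R^N$ by $Z_J:=z_J$ and, for $k=J-1,\dots,0$, with $j=\lfloor z_k/\pi\rfloor$,
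\[
Z_k:=\Big(j+\frac12\Big)\pi-\frac\pi2\clip\Big(2(-1)^j\Big(1-\frac{Z_{k+1}}m\Big)\Big).
\]
Then $|Z_k-z_k|\le\pi$ everywhere. On $\mathcal X$ and for $m\ge12$, it follows that
\[
|1-Z_{k+1}/m-\cos z_k|\le(\pi+1)/m<0.35 .
\]
Suppose in addition that $|z_k-i\pi|\le\frac12$ for an integer $i$. Then $(-1)^i\cos z_k>0.87$, so $(-1)^i(1-Z_{k+1}/m)>\frac12$. The clip saturates, and $Z_k=i\pi$ whether $j=i$ or $j=i-1$.

Now take $\x,\x'\in\mathcal X$ with $\|\x-\x'\|\le1$, so that $|z_k(\x)-z_k(\x')|\le\frac12$. If the two indices $j$ at level $k$ differ, both values of $z_k$ lie within $\frac12$ of the same multiple of $\pi$, and $Z_k(\x)=Z_k(\x')$. If they agree, the definition gives
\[
|Z_k(\x)-Z_k(\x')|\le\frac\pi m|Z_{k+1}(\x)-Z_{k+1}(\x')|.
\]
Iterating, $|Z_0(\x)-Z_0(\x')|\le\|\x-\x'\|/\Lambda$. Thus $f:=\clip(Z_0/m)$ satisfies, for all $\x,\x'\in\R^N$,
\begin{multline}\label{eq:slow}
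|f(\x)-f(\x')|\le\|\x-\x'\|/\Lambda+2\|\x-\x'\|^p\\
+2\cdot1_{\{\x\notin\mathcal X\}}+2\cdot1_{\{\x'\notin\mathcal X\}}.
\end{multline}

\emph{Step 5: the function detects the shift.} By \eqref{eq:chain}, $f(\Psi(\x_0))=\clip(\xi_0)+\phi(\x_0)$ with $|\phi|\le\pi/m$. Since $\vartheta\le1$,
\[
\E[\clip(\xi_0+\vartheta)-\clip(\xi_0)]=\int_0^\vartheta\Pr(|\xi_0+s|<1)\,ds\ge0.47\vartheta .
\]
The laws of $\x_0$ and $\x_0+\vartheta\bv_0$ are at total variation distance at most $\vartheta/\sqrt{2\pi}$. So the mean of $\phi$ changes by at most $\sqrt{2\pi}\,\vartheta/m\le0.21\vartheta$. The means of $f$ under the two output laws therefore differ by at least $\vartheta/4$.

Let $W:=W_p(\tilde\pi_1,\pi_1)$. Integrating \eqref{eq:slow} against an optimal coupling gives
\[
\vartheta/4\le W/\Lambda+2W^p+8Je^{-2m^2}.
\]
As $\vartheta\ge e^{-\mathcal O(m)}$, the last term is at most $\vartheta/8$. Hence $W\ge\frac1{32}\min\{\vartheta\Lambda,\vartheta^{1/p}\}$.

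Put $\tau':=\max\{0,\tau_p\}$, so that $|\tau-\tau'|\le1/\log m$. By Step 1,
\[
W\ge e^{-\mathcal O(m/\log m)}\min\big\{\eta e^{m(1-\tau')},\,(\eta e^{n\tau'})^{1/p}\big\}.
\]
If $\tau_p\ge0$, the minimum is the middle entry of \eqref{eq:omega}, by \eqref{eq:bal}. If $\tau_p<0$, then $\eta e^m<\eta^{1/p}$ and the minimum is the first entry. In both cases it is at least $\omega_p(\eta)$, which proves (iii).
\end{proof}

\section{Explicit Examples}\label{app:ex}

Suppose $\dot y=m(\tanh y+\tanh\varepsilon)$. Since $\cosh y\ge1$, we have $\frac d{dt}\sinh y\ge m(\sinh y+\tanh\varepsilon)$. Over a time interval of length $T$, this gives
\begin{equation}\label{eq:sinh}
\sinh y_T\ge e^{mT}\sinh y_0+(e^{mT}-1)\tanh\varepsilon .
\end{equation}
For $\varepsilon=0$ the trajectory from $y_0=0$ stays at zero. So \eqref{eq:sinh} with $T=1$ shows that a single trajectory can amplify the error by the full factor $e^m$.

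\begin{proof}[Proof of Proposition~\ref{prop:ex}]
(i) Use the field $-n\tanh\x$ until time $\tau_*=m/(m+n)$, and afterwards
\[
m\tanh\x+m\tanh((\bS-\bI)\one).
\]
The map $g$ selects the active features as in Appendix~\ref{app:lower}. The rates are $m$ and $n$, and $\eta=\sqrt{n^2+2m^2}\,\varepsilon$.

The nodes evolve independently. Since $n\tau_*=m(1-\tau_*)=\mu$, the first phase multiplies $\sinh y$ by $e^{-\mu}$, and on the nominal graph the second phase undoes this. So $y_1=y_0$ at each node. On the perturbed graph, \eqref{eq:sinh} gives $\sinh\tilde y_1\ge\sinh y_0+a$, where
\[
a:=(e^\mu-1)\tanh\varepsilon\ge0.29\,\varepsilon e^\mu.
\]
Here we used $\mu\ge\frac12$ and $\tanh\varepsilon\ge0.76\varepsilon$.

Thus $\tilde y_1\ge y_1$ always. The event $|\sinh y_0|\le1$ has probability above $0.6$, and on it $\tilde y_1-y_1\ge\min\{a,1\}/\sqrt5$. The function $\one^\top\x/\sqrt N$ is $1$-Lipschitz and permutation invariant. Testing against it gives the claim, because $0.6\cdot0.29/\sqrt5>1/15$.

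(ii) Use the field
\[
\frac m{1+\varepsilon}\big[\tanh(\bS\x)+\tanh((\bS-\bI)\one)\big].
\]
On both graphs its Jacobian is $\one\one^\top/N$ times a number in $[0,m]$, and $\eta\le2m\varepsilon$. Let $\bar x$ be the average over the nodes. On the nominal graph, $\Pr(\bar x_1\le0)=\frac12$ by symmetry.

On the perturbed graph, $y:=(1+\varepsilon)\bar x$ obeys \eqref{eq:sinh}. The Gaussian $y_0$ has standard deviation at most $2/\sqrt N\le\varepsilon/2$, so $y_0\ge-\varepsilon/2$ with probability at least $0.84$. On that event,
\[
\sinh y_1\ge e^m\big(\tanh\varepsilon-\sinh(\varepsilon/2)\big)-1\ge0.23\,\varepsilon e^m-1>\sinh1,
\]
so $\bar x_1\ge\frac12$. Test against $\sqrt N\min\{\max\{\bar x,0\},\frac12\}$, which is $1$-Lipschitz and permutation invariant. This gives $W_1\ge\frac12(0.84-0.5)\sqrt N\ge\sqrt N/6$.
\end{proof}

\section{Stability of the Euler Sampler}\label{app:euler}

\begin{proof}[Proof of Theorem~\ref{thm:euler}]
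For $r\in[0,1]$ put $T_i^r:=(1-r)T_i+r\tilde T_i$. By \eqref{eq:rates}, this map is strongly monotone with constant $1-hn$. It is therefore a $C^2$ diffeomorphism with $\|(\D T_i^r)^{-1}\|_2\le\beta$. With $Q=\sqrt N\nu\bar M$, \eqref{eq:d2} gives
\begin{equation}\label{eq:logdet}
\big|\tr\big((\D T_i^r)^{-1}\partial_{\bv}\D T_i^r\big)\big|\le h\beta Q\|\bv\|.
\end{equation}

Let $\x_{[i]}$ be the nominal iterates and $\zeta_i:=\nabla\log\pi_{[i]}(\x_{[i]})$. Differentiate the logarithm of the identity $\pi_{[i+1]}(T_i(\x))\det\D T_i(\x)=\pi_{[i]}(\x)$. By \eqref{eq:logdet}, $\|\zeta_{i+1}\|\le\beta(\|\zeta_i\|+h\beta Q)$. Induction gives
\[
\|\zeta_i\|\le\beta^i(\|\x_0\|+ih\beta Q).
\]

Put $\bw:=(\D T_i^r)^{-1}\Delta_{ih}$, so that $\|\bw\|\le\beta\|\Delta_{ih}\|$. For $\psi\in C_c^\infty(\R^N)$, integration by parts gives
\begin{align*}
\frac d{dr}\E\psi(T_i^r(\x_{[i]}))&=h\,\E\langle\nabla(\psi\circ T_i^r),\bw\rangle\\
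&=-h\,\E\big[(\psi\circ T_i^r)(\dv\bw+\langle\bw,\zeta_i\rangle)\big],
\end{align*}
with all functions evaluated at $\x_{[i]}$. Differentiating $\D T_i^r\,\bw=\Delta_{ih}$ and using the symmetry of second derivatives,
\[
\dv\bw=\tr\big((\D T_i^r)^{-1}(\D\Delta_{ih}-\partial_{\bw}\D T_i^r)\big).
\]
By \eqref{eq:logdet} and $(i+1)h\le1$,
\begin{multline*}
|\dv\bw+\langle\bw,\zeta_i\rangle|\\
\le\beta^{i+2}\big[\sqrt N\|\D\Delta_{ih}\|_F+\|\Delta_{ih}\|(\|\x_0\|+Q)\big].
\end{multline*}
As in \eqref{eq:chi}, the bracket has mean at most $\Xi\eta$. Integrate over $r$ and take the supremum over $|\psi|\le1$. The laws of $\tilde T_i(\x_{[i]})$ and $T_i(\x_{[i]})$ are then at total variation distance at most $\frac12h\beta^{i+2}\Xi\eta$. A common map does not increase total variation, so
\[
\TV(\tilde\pi_{[j]},\pi_{[j]})\le\tfrac12\Xi\,\eta\,h\sum_{i=0}^{j-1}\beta^{i+2}.
\]

Now run the nominal sampler for $j$ steps and the perturbed sampler afterwards. The total variation distance between its final law and $\tilde\pi_{[K]}$ obeys the same bound. Its distance $e_i$ from $\x_{[i]}$ satisfies $e_j=0$ and
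\[
e_{i+1}\le\alpha e_i+h\eta\|g(\x_{[i]},ih)\|.
\]
Hence $\|e_K\|_{L^2}\le G_2\eta h\sum_{i=j}^{K-1}\alpha^{K-1-i}$. The coupling in Step 4 of Appendix~\ref{app:main} completes the proof.
\end{proof}

\end{document}
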